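# A Short Proof of Consistency and Oracle Properties for Segmented Model Selection in Quantile Regression

Claude

*Autonomous unpublished manuscript*

This article gives a short proof of the main theorem of Aue, Cheung, Lee, and Zhong (2014). The theorem states that the minimum description length fit of a piecewise quantile regression finds the relative break locations with probability one and has oracle properties on each fitted segment. The proof rests on one lower bound for the check loss, which is applied twice. For unbounded nonrandom predictors, the theorem as printed is shown to be false without a tail condition on the innovations. The original argument tacitly uses a finite mean. Here a moment of any positive order suffices, and none is needed for bounded nonrandom or stationary predictors.

KEY WORDS: Convexity; Minimum description length; Structural breaks; Variable selection.

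## 1. INTRODUCTION

Quantile regression (QR), due to Koenker and Bassett (1978), describes how predictors act on a chosen quantile of a response. When the data are collected over time, both the coefficients and the set of relevant predictors may change. Aue, Cheung, Lee, and Zhong (2014), henceforth ACLZ, estimated the break points and the relevant predictors together by minimizing a minimum description length (MDL) criterion. Their Theorem 4 gives the large-sample justification for this procedure.

Break point estimation was studied for median regression by Bai (1998) and for general quantiles by Oka and Qu (2011). MDL segmentation was developed for autoregressions by Davis, Lee, and Rodriguez-Yam (2006) and for quantile autoregressions by Aue et al. (2017). The consistency argument of ACLZ computes the limit of the criterion on each candidate segment, using the strong consistency theorem of Bassett and Koenker (1986), and argues that a segment containing a break carries a positive bias. Variable selection is treated separately in a model without breaks, following Pollard (1991) and Wu and Liu (2009). The details of combining the two arguments are omitted.

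The closest results on selection within estimated segments are those of Ciuperca (2013a, 2013b), which concern other penalties. The first article assumes bounded predictors and a compact parameter set. The second uses a series of bounds for different regions of the parameter space and then localizes the breaks in three rounds, to within $n^{1/2}$, $n^{1/4}$, and $O_p(1)$.

The present article replaces these steps by one inequality. On any interval inside a true segment, the excess check loss is at least a multiple of the Euclidean norm of the errors in the fitted values, less a remainder of smaller order. Summing this bound over the intersections of fitted and true segments gives strong consistency. Summing it again after a rescaling gives the rates, and the oracle properties then follow from Pollard's convexity argument. No limit of the criterion is computed, no fit across a break is analyzed, and no consistency theorem or empirical process bound is imported.

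Section 2 describes the model and the estimator. Section 3 states the theorem and the counterexample, and Section 4 concludes. The Appendix contains the proofs.

## 2. PIECEWISE QUANTILE REGRESSION AND THE MDL CRITERION

Fix $\tau\in(0,1)$, a known number of breaks $m\ge0$, and fractions $0=\lambda_0^0<\lambda_1^0<\dots<\lambda_{m+1}^0=1$. With $k_\ell^0=\lfloor n\lambda_\ell^0\rfloor$, the $\ell$th true segment is the integer interval $I_\ell=(k_{\ell-1}^0,k_\ell^0]$, of length $n_\ell^0$. The observations satisfy

$$y_t=X_t'\theta_\ell^0+\varepsilon_{\ell,t},\qquad t\in I_\ell,\quad \ell=1,\dots,m+1,\tag{1}$$

where $X_t\in\mathbb R^{p+1}$ has first entry one and $\theta_\ell^0\ne\theta_{\ell+1}^0$.

A candidate model consists of vectors $\theta_1,\dots,\theta_{m+1}\in\mathbb R^{p+1}$ and fractions $0=\lambda_0<\dots<\lambda_{m+1}=1$ with spacings at least $\eta$. The constant $\eta>0$ is smaller than all true spacings. Put $k_\ell=\lfloor n\lambda_\ell\rfloor$ and $n_\ell=k_\ell-k_{\ell-1}$, and let $s_\ell$ count the nonzero entries of $\theta_\ell$. Apart from terms that depend only on $m$ and $n$, criterion (11) of ACLZ is

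$$\mathrm{MDL}(\lambda,\theta)=\sum_{\ell=1}^{m+1}\sum_{t=k_{\ell-1}+1}^{k_\ell}\rho_\tau(y_t-X_t'\theta_\ell)+\mathrm{pen}(\lambda,\theta),\tag{2}$$

where $\rho_\tau(u)=u\{\tau-I(u<0)\}$ and

$$\mathrm{pen}(\lambda,\theta)=\sum_{\ell=1}^{m+1}s_\ell\left\{\log_2(p+1)+\tfrac12\log_2n_\ell\right\}.$$

Let $(\hat\lambda,\hat\theta)$ be any measurable global minimizer of (2), with break points $\hat k_\ell$ and segments $\hat I_\ell$.

## 3. LARGE-SAMPLE RESULTS

### 3.1 Simultaneous Break Point Detection and Variable Selection

**Assumption 1.**

(a) With probability one, $n^{-1}\sum_{t=1}^nX_tX_t'\to\Sigma$, a nonrandom positive definite matrix.

(b) For each $\ell$, the variables $\varepsilon_{\ell,t}$, $t\ge1$, have a common distribution function $F_\ell$ with $F_\ell(0)=\tau$ and a continuous positive density $f_\ell$ near zero.

(c) There is a filtration $(\mathcal F_t)$ such that $X_t$ is $\mathcal F_{t-1}$-measurable, and each $\varepsilon_{\ell,t}$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.

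Parts (a) and (b) are Assumption 1 of ACLZ. For nonrandom predictors, (c) says only that the innovations are independent over time. For random predictors, it is the setting of their Corollary 1, with the adaptedness of the innovations made explicit. Their further condition $\max_{t\le n}|X_t|=o_p(\sqrt n)$ follows from (a).

**Assumption 2.** One of the following holds.

(i) The $X_t$ are nonrandom, and $\max_\ell E|\varepsilon_{\ell,1}|^\alpha<\infty$ for some $\alpha\in(0,1]$.

(ii) The $X_t$ are nonrandom and bounded.

(iii) The sequence $(X_t:t\in\mathbb Z)$ is stationary and ergodic.

**Theorem 1.** Under Assumptions 1 and 2, the following statements hold as $n\to\infty$.

(a) With probability one, $\hat\lambda\to\lambda^0$ and $\hat\theta\to\theta^0$.

(b) Fix $\ell$, and let $S$ be the support of $\theta_\ell^0$. Then $\sqrt n(\hat\theta_\ell-\theta_\ell^0)=O_p(1)$, the support of $\hat\theta_\ell$ equals $S$ with probability tending to one, and

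$$\sqrt{n_\ell^0}\,(\hat\theta_\ell-\theta_\ell^0)_S\xrightarrow{D}N\left(0,\frac{\tau(1-\tau)}{f_\ell(0)^2}(\Sigma_{SS})^{-1}\right).$$

Cases (i) and (ii) give parts (a) and (b) of Theorem 4 of ACLZ, and case (iii) gives its part (c). The oracle properties hold here for every global minimizer, whereas ACLZ assert them for some local minimizer. The proof of (a) uses only that $0\le\mathrm{pen}\le C\log n$, so it also covers the criterion without variable selection in their Theorem 1.

### 3.2 The Need for a Tail Condition

The moment in (i) is absent from the statement of ACLZ. Their proof, however, compares limits built from $E\rho_\tau(\varepsilon_{\ell,1})$, so it requires the stronger condition with $\alpha=1$. Some tail condition is unavoidable.

**Proposition 1.** There is a model with nonrandom predictors and one break that satisfies Assumption 1 and in which, for any $\eta\le1/8$, with probability one $\hat\lambda_1$ does not converge to $\lambda_1^0$.

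In the design of this example, ignoring the break changes the loss by only $o(n)$, even if the innovations are normal. The limit of $n^{-1}\mathrm{MDL}$ therefore need not identify the breaks under Assumption 1. For this reason, the proof of Theorem 1 works with a lower bound of order $\sqrt n$.

## 4. CONCLUSIONS

One lower bound for the check loss yields both the strong consistency of the MDL segmentation and the rates needed for the oracle properties. For stationary predictors, Step 1 of the proof also gives $\hat k_\ell-k_\ell^0=O_p(1)$. The weakest sufficient tail condition for unbounded nonrandom predictors is not determined here.

## APPENDIX: PROOFS

Throughout, $J$ is an interval of integers in $[1,n]$, and $E_{t-1}$ is expectation given $\mathcal F_{t-1}$. The positive constants $c$ and $C$ may change from line to line. They depend only on the model, on $\eta$, and on the dimension $q$ and level $K$ below. They are chosen to serve for all $\ell$.

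### A.1 A Lower Bound for the Check Loss

Fix one innovation sequence and drop its index $\ell$. With $\psi_t=\tau-I(\varepsilon_t<0)$, the identity of Knight (1998) reads

$$g_t(v):=\rho_\tau(\varepsilon_t-v)-\rho_\tau(\varepsilon_t)=-\psi_tv+r_t(v),\qquad r_t(v)=\int_0^v\{I(\varepsilon_t<s)-I(\varepsilon_t<0)\}\,ds.$$

The function $g_t$ is convex, $|g_t(v)|\le|v|$, and $0\le r_t(v)\le|v|$. Both $g_t(v)$ and $r_t(v)$ have mean $h(v)=\int_0^v\{F(s)-\tau\}\,ds$. Since $c\min(|s|,1)\le|F(s)-\tau|\le C|s|$, there is an $a\in(0,1]$ with

$$2a\min(v^2,|v|)\le h(v)\le Cv^2.\tag{A.1}$$

In this subsection, $x_1,\dots,x_n\in\mathbb R^q$ are any vectors such that $x_t$ is $\mathcal F_{t-1}$-measurable and $\sum_tE|x_t|^2\le A^2$, where $A\ge2$. Doob's $L^2$ inequality gives

$$E\max_J\Big|\sum_{t\in J}\psi_tx_t\Big|\le4\Big(\sum_tE|x_t|^2\Big)^{1/2}.\tag{A.2}$$

Define

$$G_J(w)=\sum_{t\in J}g_t(x_t'w),\qquad \|w\|_{J,K}^2=\sum_{t\in J}(x_t'w)^2I(|x_t|\le K),\qquad \|w\|_J=\|w\|_{J,\infty}.$$

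The bound is first proved for bounded vectors. Subtracting a quadratic before taking a supremum is the offset idea of Liang, Rakhlin, and Sridharan (2015). The maximum over intervals is handled by the CUSUM recursion of Page (1954), with a test function familiar from run length calculations (see Moustakides 2004).

**Lemma 1.** Suppose that $|x_t|\le T$ for all $t$, where $T\ge1$. There is a random variable $Z\ge0$ with $EZ\le CT\log A$ such that

$$G_J(w)\ge c\|w\|_J^2/T-Z\qquad\text{for all }J\text{ and }|w|\le1.$$

*Proof.* Fix $w$, and put $v_t=x_t'w$, $\mu=a/(4T)$, and $\xi_t=\mu\{av_t^2/T-g_t(v_t)\}$. Then $|\xi_t|\le2\mu|v_t|\le1$, and (A.1) gives $E_{t-1}\xi_t\le-4\mu^2v_t^2$. Hence

$$E_{t-1}e^{\xi_t}\le1+E_{t-1}\xi_t+E_{t-1}\xi_t^2\le1.$$

Let $U_0=0$ and $U_t=\max(U_{t-1}+\xi_t,0)$, so that $\sum_{t\in J}\xi_t\le\max_tU_t$ for every $J$. The function $\Phi(y)=e^y-1-y$ is nonnegative and vanishes at zero. Therefore

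$$E_{t-1}\Phi(U_t)\le E_{t-1}\Phi(U_{t-1}+\xi_t)\le\Phi(U_{t-1})-E_{t-1}\xi_t\le\Phi(U_{t-1})+Cv_t^2.$$

Stopping when $U_t$ first reaches $y>0$ yields $P(\max_tU_t\ge y)\le CA^2/\Phi(y)$.

Let $U^*$ be the maximum of $\max_tU_t$ as $w$ ranges over the grid $A^{-1}\mathbb Z^q$ in the unit ball. There are at most $(3A)^q$ grid points, so a union bound gives $EU^*\le C\log A$. At every grid point $w_0$, one has $G_J(w_0)\ge a\|w_0\|_J^2/T-U^*/\mu$.

Any $w$ in the unit ball equals $2w_0-u$ for a grid point $w_0$ and some $u\in[-2/A,2/A]^q$. Convexity gives $G_J(w)\ge2G_J(w_0)-G_J(u)$, and $\|w\|_J^2\le8\|w_0\|_J^2+2\|u\|_J^2$. Thus

$$G_J(w)\ge\frac a{4T}\|w\|_J^2-\frac{2U^*}\mu-\{G_J(u)+\|u\|_J^2\}.$$

The term in braces is convex in $u$, so it is largest at one of the $2^q$ vertices of the cube. At a vertex $u$, it is at most

$$\max_J\Big|\sum_{t\in J}\psi_tx_t'u\Big|+\sum_{t=1}^n\{r_t(x_t'u)+(x_t'u)^2\}.$$

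This has mean at most $C$ by (A.1) and (A.2). $\square$

Truncation now gives the inequality on which the theorem rests. Its essential feature is that the exponent $\gamma$ is less than one.

**Lemma 2.** Let $1\le K\le\infty$. If $K=\infty$, suppose that $E|\varepsilon_1|^\alpha<\infty$ for some $\alpha\in(0,1]$. There are a constant $\gamma\in(0,1)$, a number $\beta=\beta(A)\ge c$, and a random variable $Z\ge0$ with $EZ\le CA^\gamma$ such that

$$G_J(w)\ge\beta\{\|w\|_{J,K}-Z(1+|w|)\}\qquad\text{for all }J\text{ and }w\in\mathbb R^q.$$

Neither $\gamma$ nor $\beta$ depends on $\ell$.

*Proof.* By convexity, $G_J(w)\ge|w|G_J(w/|w|)$ when $|w|>1$. It is therefore enough to show that $G_J(w)\ge\beta(\|w\|_{J,K}-Z)$ for $|w|\le1$. Lemma 1, applied to $x_tI(|x_t|\le T)$, shows that the terms with $|x_t|\le T$ contribute at least $cs^2/T-Z_1$, where $s=\|w\|_{J,T}$ and $EZ_1\le CT\log A$.

If $K=\infty$, take $T=A^{2/(2+\alpha)}$ and use $s^2/T\ge s-T$. For the other terms, use

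$$g_t(v)\ge\min(\tau,1-\tau)|v|-\min(|\varepsilon_t|,|v|),$$

which follows from the subadditivity of $\rho_\tau$ and the identity $\rho_\tau(v)+\rho_\tau(-v)=|v|$. When $|x_t|>T$, one has $\min(|\varepsilon_t|,|x_t|)\le|\varepsilon_t|^\alpha|x_t|^2T^{-1-\alpha}$. The sum of these bounds over all $t$ has mean at most $CA^2T^{-1-\alpha}=CT$. Finally,

$$s+\sum_{t\in J}|x_t'w|I(|x_t|>T)\ge\|w\|_J.$$

The claim follows with $\beta=c$ and $EZ\le CT\log A\le CA^\gamma$.

If $K<\infty$, take $T=K$ and use $s^2\ge\sqrt A\,s-A$. Since $r_t\ge0$, the other terms contribute at least $-Z_2$, where $Z_2=\max_J|\sum_{t\in J}\psi_tx_tI(|x_t|>K)|$. By (A.2), $EZ_2\le4A$. The claim follows with $\beta=c\sqrt A$ and $EZ\le C\sqrt A$. $\square$

### A.2 Proofs of Section 3.1

From now on, $G_J$ and $\|\cdot\|_{J,K}$ refer to $x_t=X_t$. At a time $t\in I_\ell$, the quantities $g_t$, $r_t$, and $\psi_t$ are formed from $\varepsilon_{\ell,t}$.

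Take $K=\infty$ in case (i) and $K=\sup_t|X_t|$ in case (ii). In case (iii), the ergodic theorem gives $EX_1X_1'=\Sigma$, and $K<\infty$ is taken so large that $EX_1X_1'I(|X_1|\le K)$ is positive definite. In each case, the averages of $X_tX_t'I(|X_t|\le K)$ have a positive definite limit. Taking differences of partial sums shows that, with probability one and uniformly in $J$ and $u$,

$$\{c\sqrt{|J|}-o(\sqrt n)\}|u|\le\|u\|_{J,K}\le\{C\sqrt{|J|}+o(\sqrt n)\}|u|.\tag{A.3}$$

In the same way, $\sum_{t\in J}E|X_t|^2\le C|J|+o(n)$.

Call $J_{i\ell}=\hat I_i\cap I_\ell$ a *cell*, and put $\Delta_{i\ell}=\hat\theta_i-\theta_\ell^0$. Comparing the fitted model with the true one gives

$$\sum_{i,\ell}G_{J_{i\ell}}(\Delta_{i\ell})\le\mathrm{pen}(\lambda^0,\theta^0)-\mathrm{pen}(\hat\lambda,\hat\theta).\tag{A.4}$$

Combining such a comparison with bounds on dyadic scales is a standard device (see van de Geer 2000).

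*Proof of Theorem 1(a).* Apply Lemma 2 to $X_1,\dots,X_{2^j}$ and each innovation sequence, with $A^2=C2^j$. Let $Z^{(j)}$ be the sum of the resulting variables. Then $E\sum_j2^{-j/2}Z^{(j)}<\infty$, so $Z^{(j)}=o(2^{j/2})$ with probability one. Fix an outcome for which this and (A.3) hold.

Let $D=\max_{i,\ell}|\Delta_{i\ell}|$, and choose $j$ with $2^{j-1}<n\le2^j$. The right side of (A.4) is at most $C\log n$, so Lemma 2 and (A.3) give

$$\sum_{i,\ell}\sqrt{|J_{i\ell}|/n}\;|\Delta_{i\ell}|\le o(1)(1+D).\tag{A.5}$$

Every fitted segment contains a cell of length at least $cn$, and $|\Delta_{i\ell}-\Delta_{i\ell'}|\le C$. The left side of (A.5) is thus at least $c(D-C)$. Hence $D$ is bounded, and the left side tends to zero.

Consider any limit point of the bounded sequence $(\hat\lambda,\hat\theta)$. It defines a step function on $[0,1]$ with $m$ knots. By (A.5), this function agrees almost everywhere with the one defined by $(\lambda^0,\theta^0)$. The latter has exactly $m$ jumps, so the knots and the values coincide. $\square$

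*Proof of Theorem 1(b).* Put $\hat z_\ell=\sqrt n(\hat\theta_\ell-\theta_\ell^0)$. Part (a) has two consequences for large $n$. First, no relevant predictor is dropped and $|\hat I_\ell|/n_\ell^0\to1$, so the right side of (A.4) is at most $o(1)$. Second, the cells $J_{\ell\ell}$ have length at least $cn$, while every other nonempty cell has length $o(n)$ and *abuts* a break, meaning that it has the form $(k,k_\ell^0]$ or $(k_\ell^0,k]$. Let $M$ be the union of these short cells.

*Step 1: Rates.* For $t\in I_\ell$, let $d_t=X_t'(\theta_i^0-\theta_\ell^0)$, where $I_i$ is the other true segment nearest to $t$. Ties go to the left, and $d_t=0$ if $m=0$. Define the nonrandom set function $V(N)=\sum_{t\in N}Ed_t^2$. The claim is that

$$B:=2+\max_\ell|\hat z_\ell|+V(M)^{1/2}=O_p(1).\tag{A.6}$$

Part (a) already gives $B=o(\sqrt n)$.

For $A=2,4,8,\dots$ with $A\le\sqrt n$, let $N_A$ be the union of all intervals $J$ that abut a break and satisfy $V(J)\le A^2$. This set is nonrandom, and $V(N_A)\le2mA^2$. The vectors

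$$x_t=\big(d_tI(t\in N_A),\;AX_t'/\sqrt n\big)'$$

therefore satisfy $\sum_tE|x_t|^2\le CA^2$ and $|x_t|\le C_0|X_t|$ for a constant $C_0\ge1$. Apply Lemma 2 to them at level $C_0K$, and let $Z_A$ be the sum over $\ell$ of the resulting variables. For a fixed $\gamma'\in(\gamma,1)$, the sum $Y=\sum_AA^{-\gamma'}Z_A$ has mean at most $C$.

Now choose the $A$ with $B\le A<2B$, so that $M\subset N_A$. On the cell $J_{i\ell}$,

$$X_t'\Delta_{i\ell}=x_t'w,\qquad w=\big(I(i\ne\ell),\;\hat z_i'/A\big)',\qquad|w|\le2.$$

Since $|X_t|\le K$ implies $|x_t|\le C_0K$, Lemma 2 and (A.4) yield

$$\sum_{i,\ell}\|\Delta_{i\ell}\|_{J_{i\ell},K}\le CZ_A+o(1)\le CYB^{\gamma'}+o(1).\tag{A.7}$$

By (A.3), the cell $J_{\ell\ell}$ contributes at least $c|\hat z_\ell|$ to the left side. A short cell $J=J_{i\ell}$ contributes at least $\|\delta\|_{J,K}-o(1)|\hat z_i|$, where $\delta=\theta_i^0-\theta_\ell^0\ne0$.

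In cases (i) and (ii), $\|\delta\|_{J,K}^2=V(J)$. In case (iii), $V(J)\le C|J|$, and $\|\delta\|_{J,K}^2$ is a sum of stationary ergodic terms with positive mean. The ergodic theorem, applied forward and backward from the break, gives $\|\delta\|_{J,K}^2\ge c|J|-Y'$ for all abutting $J$. Here $Y'$ is finite, and by stationarity its law does not depend on $n$.

In every case, the left side of (A.7) is thus at least $cB-O_p(1)$. Since $\gamma'<1$, (A.6) follows.

*Step 2: Quadratic expansion.* Fix $\ell$ and $z$, and put $v_t=X_t'z/\sqrt n$. For a set of times $N$, define

$$H_N(z)=\sum_{t\in N}\{\rho_\tau(y_t-X_t'\theta_\ell^0-v_t)-\rho_\tau(y_t-X_t'\theta_\ell^0)\}.$$

The summand is $-\psi_tv_t+r_t(v_t)$ on $I_\ell$. On $\hat I_\ell\setminus I_\ell$, it is $-\psi_tv_t+r_t(d_t+v_t)-r_t(d_t)$.

By (a), there are nonrandom $b_n=o(n)$ with $P(\max_i|\hat k_i-k_i^0|\le b_n)\to1$. Let $N$ consist of the times in $N_A$ within distance $b_n$ of a true break. By (A.6), $\liminf_nP(M\subset N)$ is arbitrarily close to one for a large fixed $A$. On that event,

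$$|H_{\hat I_\ell}(z)-H_{I_\ell}(z)|\le2\max_{J\subset N}\Big|\sum_{t\in J}\psi_tv_t\Big|+\sum_{t\in N}\{r_t(v_t)+|r_t(d_t+v_t)-r_t(d_t)|\}.$$

The integral formula for $r_t$ gives $E|r_t(d+v)-r_t(d)|\le C|v|(|d|+|v|)$ for fixed $d$ and $v$. By (A.2) and the Cauchy–Schwarz inequality, the right side of the display has mean at most $C(\sigma+A\sigma+\sigma^2)$, where $\sigma^2=\sum_{t\in N}Ev_t^2\to0$. Hence $H_{\hat I_\ell}(z)=H_{I_\ell}(z)+o_p(1)$.

The true segment is treated as in Pollard (1991). Put $\pi=\lambda_\ell^0-\lambda_{\ell-1}^0$, $Q=\pi f_\ell(0)\Sigma$, and $W=n^{-1/2}\sum_{t\in I_\ell}\psi_tX_t$. Since $\max_t|v_t|\to0$ and $h(v)\sim f_\ell(0)v^2/2$ as $v\to0$,

$$\sum_{t\in I_\ell}E_{t-1}r_t(v_t)\to\tfrac12z'Qz,\qquad\sum_{t\in I_\ell}E_{t-1}r_t(v_t)^2\le\max_t|v_t|\sum_{t\in I_\ell}h(v_t)\to0.$$

A centered martingale whose total conditional variance tends to zero is $o_p(1)$. Therefore

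$$H_{\hat I_\ell}(z)=-W'z+\tfrac12z'Qz+o_p(1).\tag{A.8}$$

The convexity lemma (Pollard 1991, sec. 6) states that random convex functions converging pointwise in probability to a finite nonrandom function converge uniformly in probability on compact sets. Applied to $H_{\hat I_\ell}(z)+W'z$, it makes (A.8) uniform on compact sets.

The summands of $W$ are martingale differences whose conditional covariances sum to $\tau(1-\tau)\pi\Sigma+o(1)$. The conditional Lindeberg condition holds because $\max_{t\le n}|X_t|=o(\sqrt n)$. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) thus gives $W\xrightarrow{D}N(0,\tau(1-\tau)\pi\Sigma)$.

*Step 3: Oracle properties.* Keep the fitted breaks fixed. By (A.6) and (A.8), replacing $\hat\theta_\ell$ by $\theta_\ell^0$ changes the loss by $O_p(1)$. If the support of $\hat\theta_\ell$ strictly contains $S$, this replacement lowers the penalty by at least $\frac12\log_2|\hat I_\ell|$, which tends to infinity. The support therefore equals $S$ with probability tending to one.

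On that event, $\hat z_\ell$ minimizes $H_{\hat I_\ell}$ among the vectors that vanish outside $S$, because none of them incurs a larger penalty. Let $z^*$ vanish outside $S$ and have $z_S^*=(Q_{SS})^{-1}W_S$. Then (A.8) gives

$$0\ge H_{\hat I_\ell}(\hat z_\ell)-H_{\hat I_\ell}(z^*)=\tfrac12(\hat z_\ell-z^*)'Q(\hat z_\ell-z^*)+o_p(1).$$

Hence $\hat z_\ell=z^*+o_p(1)$. The stated normal limit follows from $n_\ell^0/n\to\pi$. $\square$

*Remark.* When $m=0$, which is the setting of Theorems 2 and 3 of ACLZ, part (b) needs only Assumption 1. Indeed, (A.8) then uses nothing else, and by convexity it implies $H_{I_1}(z)\ge|z|-O_p(1)$ uniformly in $z$. Thus $\hat z_1=O_p(\log n)$ by (A.4), and with probability tending to one no relevant predictor is dropped. On that event $H_{I_1}(\hat z_1)\le0$, so $\hat z_1=O_p(1)$ and Step 3 applies.

### A.3 Proofs of Section 3.2

*Proof of Proposition 1.* Take $\tau=\lambda_1^0=1/2$, $X_t=(1,x_t)'$, $\theta_1^0=(0,0)'$, and $\theta_2^0=(0,1)'$. Both segments use one iid sequence $(\varepsilon_t)$ with a symmetric, continuous, positive density and with $P(\varepsilon_t>y)=1/\log\log y$ for large $y$.

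Let $\nu_i\in\{1,2,4,\dots,2^{i-1}\}$ be nondecreasing, with $\nu_i\to\infty$ and $\nu_i=O(\log\log i)$. In the block $(2^{i-1},2^i]$, call the $\nu_i$ multiples of $2^{i-1}/\nu_i$ *spikes*, and give them the weight $x_t=(2^{i-1}/\nu_i)^{1/2}$. Set $x_t=0$ elsewhere. Then $\sum_{t\le n}x_t^2=n+o(n)$ and $\sum_{t\le n}x_t=o(n)$, so Assumption 1 holds with $\Sigma$ the identity matrix.

Let $n=2^i$, with $i$ a multiple of 10. Let $\Omega_i$ be the event that $|\varepsilon_t|\le1$ at all spikes in $(2^{-10}n,7n/8]$ and $\varepsilon_t>n^2$ at all spikes in $(7n/8,n]$. These events are independent, and $P(\Omega_i)\ge(c/\log i)^{10\nu_i}\ge1/i$ for large $i$. With probability one, infinitely many of them occur.

Suppose that $\Omega_i$ occurs for a large $i$ and that $|\hat\lambda_1-1/2|<0.01$. In both fitted segments, the spikes with $|\varepsilon_t|\le1$ carry more than half of the weight. In the second segment, this holds because $(7n/8,n]$ contains only a quarter of the spikes of the last block. In the first, it holds because the weight of $[1,2^{-10}n]$ is at most $\sum_{k\ge9}2^{-k/2}<1/6$ times that of $(n/4,n/2]$.

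Each fitted coefficient is either zero or minimizes the loss with the other coefficient held fixed. A nonzero intercept is therefore a median of numbers that equal $\varepsilon_t$ at all but $o(n)$ times. By the strong law of large numbers, it lies in $[-1,1]$ for large $n$. A nonzero slope is a weighted median of $(y_t-\text{intercept})/x_t$ over the spikes, so it lies in $[-3,3]$. Consequently,

$$\mathrm{MDL}(\hat\lambda,\hat\theta)\ge\mathrm{MDL}(\lambda^0,\theta^0)-Cn.$$

Now consider the candidate with break fraction $7/8$ and coefficients $(0,0)'$ and $(0,1+n)'$. At every spike in its second segment, $\varepsilon_t>nx_t$, so the loss there falls by $nx_t/2$ relative to the true model. Its criterion value is thus at most $\mathrm{MDL}(\lambda^0,\theta^0)+o(n)-nx_n/2$. Since $x_n\to\infty$ along $n=2^i$, this contradicts minimality. Hence $|\hat\lambda_1-1/2|\ge0.01$ infinitely often. $\square$
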